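\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\mR{{\mathbb R}}
\def\mP{{\mathbb P}}
\def\bE{{\mathbf E}}
\def\bD{{\mathbf D}}
\def\rd{{\rm d}}
\def\cB{{\mathcal B}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\eps{\varepsilon}
\def\Zex{Z_{\rm ex}}

\title{Exogenous noise and the relative entropy robustness index of nonlinear stochastic systems: a Lyapunov exponent threshold and the exact index near it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative entropy robustness index of Vladimirov and Petersen allows the uncertain noise to depend on the state of the system. We study the corresponding index for exogenous noise, which may be arbitrarily colored but is independent of the initial state. The systems have the form $X_{k+1}=a(X_k)+W_k$ in any finite dimension, with white Gaussian nominal noise. The map $a$ is a bi-Lipschitz diffeomorphism with bounded second derivative, satisfies a quadratic dissipation inequality, and contracts on arbitrarily large balls. The loss function is coercive, with a gradient of at most linear growth. At every loss level in the range covered by the dissipation inequality, we prove that the two indices coincide if and only if the top Lyapunov exponent $\lambda_1$ under the worst-case state-dependent noise is nonpositive. The main result gives the exogenous index exactly, on both sides of the threshold, near any such level where $\lambda_1$ vanishes. It assumes that this exponent is simple and that the Jacobian matrices have no common nontrivial invariant subspace. The index is then a constrained Legendre transform of a moment Lyapunov function, and the difference between the indices is asymptotic to $\max(\lambda_1,0)^2/(2\sigma^2)$ for an explicit $\sigma^2>0$. For scalar systems with subquadratic loss, the Legendre formula holds at all levels.
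\end{abstract}

\section{Introduction}

Relative entropy is widely used in robust stochastic control to measure how far the actual law of a noise is from its nominal model \cite{DJP,PJD}. Vladimirov and Petersen \cite{VP} derived from it a robustness index: the least conditional relative entropy supply, per time step, which keeps a loss functional at a prescribed level. Their motivation includes colored noise produced by an environment with memory. They represent such an environment by a hypothetical noise player who observes the state. The worst-case noise is then Markov with respect to the state, and this makes the index tractable.

Many physical disturbances, however, do not observe the plant. This raises two questions. Is the index attained by a colored noise which is independent of the initial state? If it is not, what is the true robustness of the system against such noise? For a stable linear system there is no difficulty, since the past noise eventually determines the state. For a nonlinear system, an exogenous noise has to act on the whole ensemble of possible initial states at once. The state of the resulting optimization problem is a probability measure, and the Markov reduction is lost.

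We address both questions for the class of smooth invertible systems with additive noise specified in Section~\ref{sec:system}. Theorem~\ref{th:threshold} shows that exogenous noise attains the index exactly when the top Lyapunov exponent is nonpositive under the worst-case noise. The exponent under the nominal noise does not decide the matter. Theorem~\ref{th:main}, the main result, solves the ensemble problem near a level where the worst-case exponent vanishes, under irreducibility and simplicity conditions. Throughout a neighborhood of that level, denying the noise player all access to the state is equivalent to granting full access and imposing one scalar constraint: the top Lyapunov exponent must be nonpositive. The index is therefore computed from the leading eigenvalue of a linear operator, with one more Lagrange multiplier than before. Theorem~\ref{th:scalar} extends this to all levels for scalar systems with subquadratic loss. In higher dimensions, the value far beyond the threshold is not determined here.

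The cost of holding a state distribution with full observation is the Donsker--Varadhan functional; see \cite{PQW} for its control interpretation and \cite{KM} for the associated eigenvalue problem. Section~\ref{sec:tilt} adapts this known material. Open-loop and closed-loop performance were compared in information terms by Touchette and Lloyd \cite{TL}. Garcia, Kawan and Y\"uksel \cite{GKY} bound the channel capacity needed for ergodicity from below by the mean logarithmic Jacobian determinant. At zero capacity, such volume arguments constrain only the sum of the Lyapunov exponents, and we use one in the scalar case. Atay, Chandrasekaran and Kostina \cite{ACK} describe nonlinear rate--cost tradeoffs, up to logarithmic terms, by an optimization of directed information. These works do not evaluate the open-loop optimum considered here.

Several tools are borrowed. Generating an open-loop input from a model trajectory in a contracting region is the entrainment control of Jackson \cite{Jackson}, and synchronization by white noise with negative exponents was studied by Le Jan \cite{LeJan}. For products of Jacobian matrices we adapt arguments of Furstenberg and Kifer \cite{FK}, Le Page \cite{LePage} and Bougerol \cite{Bougerol}. Moment Lyapunov exponents are treated by Arnold \cite{Arnold}, and Baxendale and Stroock \cite{BS} used their eigenfunctions to study two nearby trajectories. The new step is Lemma~\ref{lem:two}, which constructs a storage function for two copies of the system sharing one noise. It shows that, near the threshold, the noise player gains nothing by letting the copies separate.

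Section~\ref{sec:system} defines the systems and the two indices, and Section~\ref{sec:tilt} describes the worst-case noise. Sections~\ref{sec:FK} and~\ref{sec:imitate} prepare the threshold criterion of Section~\ref{sec:threshold}. Sections~\ref{sec:moment} and~\ref{sec:two} construct the moment Lyapunov function and the storage function, which give the exact index in Section~\ref{sec:main}. Section~\ref{sec:scalar} treats scalar systems, and Section~\ref{sec:example} exhibits a planar system which crosses the threshold.

\section{Nonlinear systems with state-dependent and exogenous noise}
\label{sec:system}

Consider the system
\begin{equation}\label{sys}
X_{k+1}=a(X_k)+W_k,\qquad k=0,1,2,\ldots,
\end{equation}
in $\mR^n$. The nominal noise consists of independent standard normal vectors, independent of $X_0$. Their common distribution is denoted by $R$ and its density by $\varphi$. A nonsingular matrix in front of $W_k$ can be removed by a change of coordinates. Performance is measured by a loss function $g:\mR^n\to\mR_+$. The letters $c,C$ stand for positive constants which may change from line to line. The following assumptions are in force throughout.
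\begin{itemize}
\item[(A1)] The map $a$ is a $C^2$ diffeomorphism, and $Da$, $(Da)^{-1}$, $D^2a$ are bounded.
\item[(A2)] For some norm $|\cdot|_*$ and some $q<1$, the set $\{x:\|Da(x)\|_*\le q\}$ contains balls of arbitrarily large radius.
\item[(A3)] The function $g$ is $C^1$, with $|\nabla g(x)|\le C(1+|x|)$ and $g(x)\to\infty$ as $|x|\to\infty$.
\item[(A4)] For $\theta=0$, there is a positive semidefinite quadratic form $V$ such that
\begin{equation}\label{diss}
V(a(x)+w)-V(x)+\theta g(x)-|w|^2/2\le C-c(|x|^2+|w|^2),\qquad x,w\in\mR^n.
\end{equation}
\end{itemize}
Let $\bar\theta$ be the supremum of those $\theta$ for which (\ref{diss}) holds with some $V,c,C$. A form $V$ which serves for one $\theta$ also serves for all smaller and slightly larger values. Hence $\bar\theta>0$, and $\bar\theta=\infty$ if $g(x)=o(|x|^2)$.

For example, let $a(x)-Ax$ be bounded for an asymptotically stable matrix $A$. Then (A4) holds, and (A2) holds if $Da$ is close enough to $A$ on arbitrarily large balls. For the quadratic loss $g(x)=x^{\rm T}\Pi x$ of \cite{VP}, the strict bounded real lemma gives $2\bar\theta\ge\|\Pi^{1/2}(zI-A)^{-1}\|_\infty^{-2}$.

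The nominal chain has a positive transition density, and (\ref{diss}) gives the drift inequality $\bE(V(X_1)\mid X_0=x)\le V(x)-c|x|^2+C$. It therefore hits every sufficiently large ball about the origin almost surely, and has a unique invariant distribution $P_*$, with finite second moment. Since $P_*$ is a convolution with $R$, all its orthogonal projections have bounded densities. Put $\gamma_*:=\int g\,\rd P_*$.

As in \cite{VP}, the supply of a noise $W_{0:t-1}:=(W_0,\ldots,W_{t-1})$ is the conditional relative entropy $E_{0,t}:=\bE\,\bD({\sf P}_{W_{0:t-1}\mid X_0}\|R^t)$, and the robustness index is
\begin{equation}\label{Z}
Z(\gamma):=\inf\{E_{0,1}:\ X_0\text{ and }X_1\text{ have the same distribution},\ \bE g(X_0)\ge\gamma\}.
\end{equation}

\begin{definition}
A noise is exogenous if it is independent of $X_0$. With $X_0$ distributed according to $P_*$, the exogenous robustness index is
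\begin{equation}\label{Zex}
\Zex(\gamma):=\lim_{\eps\downarrow0}\liminf_{t\to\infty}\frac1t
\inf\Big\{E_{0,t}:\ W_{0:t-1}\text{ is exogenous},\ \frac1t\sum_{k<t}\bE g(X_k)\ge\gamma-\eps\Big\}.
\end{equation}
\end{definition}

An exogenous noise need not be Gaussian, Markov or stationary, and its law may depend on the horizon $t$.

We will use the inequality $\int f\,\rd Q\le\bD(Q\|R^t)+\ln\int e^f\rd R^t$. It implies $\sum_{k<t}\bE|W_k|^2\le4E_{0,t}+Ct$. Summing (\ref{diss}) with $\theta=0$ then gives, for $P_*$-distributed $X_0$,
\begin{equation}\label{mom}
\sum_{k\le t}\bE|X_k|^2\le C(t+E_{0,t}).
\end{equation}
Similarly, $\bE|X_0|^2\le C(1+E_{0,1})$ whenever $X_0$ and $X_1$ have the same distribution. This follows from (\ref{diss}) by truncating $V$ and applying Fatou's lemma.

\section{Tilted operators and the worst-case noise}
\label{sec:tilt}

Let $\mP$ be the space of lines in $\mR^n$, represented by unit vectors, with the metric $d(v,v'):=|v\wedge v'|$. Write $M\cdot v$ for the image of a line under a matrix $M$, and put $\psi(x,v):=\ln|Da(x)v|$. For a pair $\pi=(\theta,s)$ with $\theta<\bar\theta$, define
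\begin{equation}\label{T}
T_\pi u(x,v):=e^{\theta g(x)+s\psi(x,v)}\int u(a(x)+w,\,Da(x)\cdot v)\,R(\rd w).
\end{equation}
The function $\psi$ is bounded, and (\ref{diss}) gives the kernel estimate
\begin{equation}\label{ker}
e^{\theta g(x)}\varphi(y-a(x))\,e^{V(y)}\le Ce^{V(x)-c(|x|^2+|y|^2)}.
\end{equation}
Call $\pi$ \emph{regular} if $T_\pi u=e^{\Lambda(\pi)}u$ for some number $\Lambda(\pi)$ and some continuous $u$ with $0<u\le Ce^V$. In this case,
\begin{equation}\label{kappa}
\kappa^\pi_{x,v}(\rd w):=e^{\theta g(x)+s\psi(x,v)-\Lambda(\pi)}\,\frac{u(a(x)+w,\,Da(x)\cdot v)}{u(x,v)}\,R(\rd w)
\end{equation}
is a probability measure. Drawing $W_k$ from $\kappa^\pi_{X_k,v_k}$ and setting $v_{k+1}:=Da(X_k)\cdot v_k$ defines a Feller chain $(X_k,v_k)$, which we call the \emph{$\pi$-chain}.

\begin{lemma}\label{lem:tilt}
Let $\pi$ be regular.
\begin{itemize}
\item[(a)] We have $e^{-C(1+|x|^2)}\le u\le Ce^{V(x)-c|x|^2}$. If $\theta>0$, then also $u\ge ce^{\theta g}$.
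\item[(b)] The $\pi$-chain has an ergodic invariant distribution. Every invariant distribution $m$ has finite second moment and satisfies, for all regular $\pi'$,
\begin{align}
\int\bD(\kappa^\pi\|R)\,\rd m&=\int(\theta g+s\psi)\,\rd m-\Lambda(\pi),\label{rate}\\
\int\bD(\kappa^\pi\|\kappa^{\pi'})\,\rd m&=\Lambda(\pi')-\Lambda(\pi)-\Big\langle\pi'-\pi,\int(g,\psi)\,\rd m\Big\rangle.\label{breg}
\end{align}
\item[(c)] Suppose regular pairs $\pi_j$ converge to $\pi$, with $\Lambda(\pi_j)\to\Lambda(\pi)$ and $e^{-V}(u_j-u)\to0$ uniformly. Then any stationary $\pi_j$-chains converge in distribution, along a subsequence, to a stationary $\pi$-chain.
\end{itemize}
\end{lemma}

\begin{proof}
The upper bound in (a) follows from the eigenvalue equation and (\ref{ker}). The first lower bound follows by restricting the integral in (\ref{T}) to $|a(x)+w|\le1$. If $\theta>0$, then $\theta g+s\psi\ge\Lambda(\pi)$ outside a large ball. Under the nominal noise, $u(X_k,v_k)$ is thus a supermartingale until $X_k$ enters this ball. Hence $\inf u>0$, and the eigenvalue equation gives $u\ge ce^{\theta g}$.

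Let $P$ be the transition operator of the $\pi$-chain and put $\omega:=e^V/u$. By (a) and (\ref{ker}),
\[
\omega\ge ce^{c|x|^2},\qquad P\omega\le Ce^{-c|x|^2}\omega\le\omega/2+C.
\]
Consequently invariant distributions exist, ergodic ones among them, and all of them satisfy $\int\omega\,\rd m\le2C$. By (a), the logarithms of the eigenfunctions are $m$-integrable. They cancel when the logarithm of the density in (\ref{kappa}) is averaged over the stationary chain, which proves (\ref{rate}) and (\ref{breg}).

In (c), the constants in the last display can be chosen independently of $j$, so the invariant distributions are tight. The kernels (\ref{kappa}) converge in total variation, uniformly on compact sets. Hence every limit point is a stationary $\pi$-chain.
\end{proof}

The left-hand side of (\ref{breg}) is nonnegative. It follows that $\Lambda(\pi)$ is uniquely determined by $\pi$, and that
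\begin{equation}\label{grad}
\partial_\theta\Lambda(\pi)=\int g\,\rd m,\qquad \partial_s\Lambda(\pi)=\int\psi\,\rd m,
\end{equation}
whenever the derivative in question exists.

We also need a balance equation for an arbitrary noise with finite supply and square integrable $X_0$. Let $Q_k$ be the conditional distribution of $W_k$ given $X_0,W_{0:k-1}$, and fix $v_0$. The chain rule and (\ref{kappa}) give
\begin{equation}\label{bal}
E_{0,t}=\sum_{k<t}\bE\big(\theta g(X_k)+s\psi(X_k,v_k)\big)-t\Lambda(\pi)
+\bE\ln\frac{u(X_t,v_t)}{u(X_0,v_0)}+\sum_{k<t}\bE\,\bD(Q_k\|\kappa^\pi_{X_k,v_k}).
\end{equation}

For $s=0$, the operator (\ref{T}) acts on the space $\cB_0$ of continuous functions of $x$ alone, with the norm $\sup e^{-V}|u|$. After conjugation by $e^V$, its kernel is continuous, positive and bounded by $Ce^{-c(|x|^2+|y|^2)}$. The conjugated operator is compact both on bounded continuous functions and on $L^2$, and maps each space into the other. Jentzsch's theorem \cite[Sections V.5, V.6]{Schaefer} states that the spectral radius of a compact integral operator with a strictly positive kernel is an algebraically simple eigenvalue with a positive eigenfunction, and that all other eigenvalues have smaller modulus.

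Thus $(\theta,0)$ is regular for every $\theta<\bar\theta$, with an eigenfunction $h_\theta(x)$. An isolated simple eigenvalue of an analytic family of bounded operators is analytic, as is its spectral projection \cite[Chapter VII]{Kato}. In particular, $\Lambda(\theta):=\Lambda(\theta,0)$ is analytic.

For $s=0$ we write $\kappa_x$ for (\ref{kappa}) and call it the \emph{worst-case noise}. Under this noise, $X$ is a Markov chain with a positive transition density. It has a unique invariant distribution $\Phi_\theta$, which is equivalent to Lebesgue measure, and $\Phi_0=P_*$. Put $\gamma_\theta:=\int g\,\rd\Phi_\theta=\Lambda'(\theta)$.

\begin{lemma}\label{lem:worst}
The map $\theta\mapsto\gamma_\theta$ is an increasing bijection of $(0,\bar\theta)$ onto an interval $(\gamma_*,\bar\gamma)$, with $\bar\gamma=\infty$ if $g(x)=o(|x|^2)$. For $0<\theta<\bar\theta$,
\begin{equation}\label{ZZ}
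Z(\gamma_\theta)=\theta\gamma_\theta-\Lambda(\theta)\le\Zex(\gamma_\theta),
\end{equation}
and the map $x\mapsto\kappa_x$ is injective and continuous in total variation.
\end{lemma}

\begin{proof}
For $s=s'=0$, the quantity (\ref{breg}) vanishes only if $h_\theta/h_{\theta'}$ is constant. This forces $(\theta-\theta')g$ to be constant, so $\theta=\theta'$. Hence $\Lambda(\theta)$ is strictly convex.

Equation (\ref{bal}) with $t=1$ gives $Z(\gamma)\ge\theta\gamma-\Lambda(\theta)$ for all $\gamma$, with equality at $\gamma_\theta$ by (\ref{rate}). The index $Z$ is finite everywhere, as independent Gaussian $X_0,X_1$ show. Therefore $\Lambda'$ is unbounded when $\bar\theta=\infty$. Since $\inf h_\theta>0$, equation (\ref{bal}) also gives the inequality in (\ref{ZZ}).

Continuity of $\kappa_x$ follows from Scheff\'e's lemma. If $\kappa_x=\kappa_y$, then $h_\theta(\cdot+z)$ is a constant multiple of $h_\theta$, where $z=a(y)-a(x)$. By Lemma~\ref{lem:tilt}(a), $h_\theta$ tends to infinity in both directions along every line. Hence $z=0$ and $x=y$.
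\end{proof}

\section{Growth of tangent vectors under the worst-case noise}
\label{sec:FK}

Put $M_t:=Da(X_{t-1})\cdots Da(X_0)$. Let $\lambda_1(\theta)\ge\ldots\ge\lambda_n(\theta)$ be the Lyapunov exponents of these products along the stationary worst-case chain. Thus $t^{-1}\ln\|M_t\|\to\lambda_1$ and $t^{-1}\ln\|\wedge^2M_t\|\to\lambda_1+\lambda_2$ almost surely. These limits hold for every initial state $x$, because the law of $(X_k)_{k\ge1}$ given $X_0=x$ is equivalent to the stationary law.

Call a subspace $L$ \emph{invariant} if $Da(x)L\subset L$ for all $x$. The Jacobian matrices then act on $\mR^n/L$, and the chain $(X_k,v_k)$ and the function $\psi$ can be defined for lines in this quotient. The next lemma adapts the argument of \cite{FK}.

\begin{lemma}\label{lem:FK}
For $0\le\theta<\bar\theta$, there is an invariant subspace $L\ne\mR^n$ such that $\int\psi\,\rd m=\lambda_1(\theta)$ for every invariant distribution $m$ of the worst-case chain $(X_k,v_k)$, with $v_k$ a line in $\mR^n/L$.
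\end{lemma}

\begin{proof}
The top exponent of a bounded block triangular product is the larger of the top exponents of its diagonal blocks. Indeed, a constant diagonal conjugation makes the off-diagonal block arbitrarily small, and the top exponent $\inf_NN^{-1}\bE\ln\|M_N\|$ is upper semicontinuous. The opposite inequality is immediate.

Choose $L$ maximal among the invariant subspaces whose quotient has top exponent $\lambda_1$, and work in this quotient. Let $L'$ be the subspace of vectors $v$ with $\limsup t^{-1}\ln|M_tv|<\lambda_1$ almost surely. By the equivalence of laws noted above, $v$ has this property conditionally on $X_0=x$ if and only if $Da(x)v\in L'$. Hence $Da(x)L'\subset L'$ for almost all $x$, and for all $x$ by continuity. The top exponent on $L'$ is less than $\lambda_1$, so the further quotient by $L'$ still has top exponent $\lambda_1$. Maximality gives $L'=\{0\}$.

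By ergodic decomposition, it suffices to consider an ergodic $m$. Birkhoff's theorem provides a starting point $(x,v)$ from which $t^{-1}\ln|M_tv|\to\int\psi\,\rd m$ almost surely. This limit is at most $\lambda_1$. If it were smaller, the nonzero vector $Da(x)v$ would belong to $L'$.
\end{proof}

\section{Exogenous imitation of a noise with nonpositive exponent}
\label{sec:imitate}

A state-dependent noise can be applied blindly by running a model of the system alongside the plant. The following lemma shows that this requires no additional supply rate when the top exponent is nonpositive.

\begin{lemma}\label{lem:imitate}
Let $(\tilde X_k,\tilde W_k)_{k\ge0}$ be a stationary ergodic solution of (\ref{sys}). Suppose its supply over $[0,t)$ is at most $Jt$ for all $t$, and its top Lyapunov exponent is nonpositive. Then $\Zex(\gamma)\le J$ for all $\gamma\le\bE g(\tilde X_0)$.
\end{lemma}

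\begin{proof}
Fix small $\eps,\delta>0$. Choose $r$ such that $|a(X_0)-a(0)|_*\le r$ with probability at least $1-\eps$. By (A2), $\|Da\|_*\le q$ on a $|\cdot|_*$-ball of radius $r+1$ about some point $\bar x$. For a large horizon $t$, put $l:=\lceil2\delta t/|\ln q|\rceil$.

Generate a model trajectory $\hat X$ independently of $X_0$, as follows. Set $\hat X_0:=0$. Let $\hat X_1,\ldots,\hat X_l$ be independent and uniform on the unit $|\cdot|_*$-ball about $\bar x$. Let $(\hat X_{l+1+k})_{k\ge0}$ be an independent copy of $\tilde X$. Apply to the plant the exogenous noise
\[
W_k:=\hat X_{k+1}-a(\hat X_k).
\]
The vector $\tilde X_0$ has finite second moment. Its differential entropy $\cH$ is finite too, since $\cH(\tilde X_1)\ge\cH(\tilde W_0\mid\tilde X_0)>-\infty$. The past noise and the past model trajectory determine each other, so the chain rule gives
\begin{equation}\label{cost}
E_{0,t}\le C_\eps(l+1)+Jt.
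\end{equation}

The error $z_k:=X_k-\hat X_k$ satisfies $z_{k+1}=a(X_k)-a(\hat X_k)$. Thus $|z_{l+1}|_*\le rq^l\le re^{-2\delta t}$ with probability at least $1-\eps$. Since the exponent of $\tilde X$ is nonpositive, there is an $N$ with $\bE\ln(1+\|M_N\|)\le\delta^2N$ along $\tilde X$. Divide the remaining time into blocks of length $N$.

The $N$-step transition map has a second derivative bounded uniformly in the noise. Hence an error smaller than some $r_N>0$ at the start of a block grows over the block by a factor of at most $1+\|M_N\|$, evaluated along the model trajectory. These factors exceed one. By Markov's inequality, their product is at most $e^{\delta t}$ with probability at least $1-\delta$. Induction over the blocks shows that, for large $t$,
\[
\max_{l<k<t}|z_k|\le C_{\eps,N}\,e^{-\delta t}
\]
with probability at least $1-\eps-\delta$.

For any $b>0$, the function $\min(g,b)$ is uniformly continuous. Therefore
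\[
\liminf_{t\to\infty}\frac1t\sum_{k<t}\bE g(X_k)\ge\bE\min(g(\tilde X_0),b)-b(\eps+C\delta).
\]
Combine this with (\ref{cost}), and let $\delta\to0$, then $\eps\to0$, then $b\to\infty$.
\end{proof}

\section{A Lyapunov exponent criterion for equality of the indices}
\label{sec:threshold}

\begin{theorem}\label{th:threshold}
Suppose (A1)--(A4) hold and $0<\theta<\bar\theta$. Then $\Zex(\gamma_\theta)=Z(\gamma_\theta)$ if $\lambda_1(\theta)\le0$, and $\Zex(\gamma_\theta)>Z(\gamma_\theta)$ if $\lambda_1(\theta)>0$.
\end{theorem}

\begin{proof}
The first assertion follows from (\ref{ZZ}) and Lemma~\ref{lem:imitate}, applied to the stationary worst-case chain.

Conversely, suppose the indices are equal. Then there are exogenous noises, along a sequence of horizons $t\to\infty$, with average loss at least $\gamma_\theta-o(1)$ and with $E_{0,t}\le tZ(\gamma_\theta)+o(t)$. For these noises, $Q_k$ depends only on $W_{0:k-1}$. By (\ref{bal}) and (\ref{ZZ}),
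\[
\sum_{k<t}\bE\,\bD(Q_k\|\kappa_{X_k})=o(t).
\]
Drive a second copy $Y$ of the system by the same noise, from an independent $P_*$-distributed initial state. The same estimate holds for $Y$, with the same $Q_k$. Let $\tau$ be an independent time, uniform on $\{0,\ldots,t-1\}$. Pinsker's inequality gives
\begin{equation}\label{TV}
\bE\|Q_\tau-\kappa_{X_\tau}\|_{\rm TV}+\bE\|Q_\tau-\kappa_{Y_\tau}\|_{\rm TV}\to0.
\end{equation}
The pairs $(X_\tau,Y_\tau)$ are tight by (\ref{mom}). By Lemma~\ref{lem:worst}, $\|\kappa_x-\kappa_y\|_{\rm TV}$ is continuous and positive off the diagonal. Hence $z_\tau\to0$ in probability, where $z_k:=Y_k-X_k$.

Take $L$ from Lemma~\ref{lem:FK}, and let $\bar z_k$ be the class of $z_k$ in $\mR^n/L$. We have
\[
z_{k+1}=\Big(\int_0^1Da(X_k+rz_k)\,\rd r\Big)z_k.
\]
This matrix preserves $L$ and differs from $Da(X_k)$ by at most $C|z_k|$. The analogous formula for $a^{-1}$ shows that $|\bar z_{k+1}|/|\bar z_k|$ is bounded away from zero as well as from infinity. Let $v_k$ be the line spanned by $\bar z_k$. Then
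\[
d(v_{k+1},Da(X_k)\cdot v_k)+\Big|\ln\frac{|\bar z_{k+1}|}{|\bar z_k|}-\psi(X_k,v_k)\Big|\le C\min(|z_k|,1).
\]
Let $P$ be the transition operator of the chain in Lemma~\ref{lem:FK}. For bounded uniformly continuous $f$, the last estimate and (\ref{TV}) give
\[
\bE Pf(X_\tau,v_\tau)=\bE f(X_{\tau+1},v_{\tau+1})+o(1)=\bE f(X_\tau,v_\tau)+o(1).
\]
Thus every limit distribution of $(X_\tau,v_\tau)$ is invariant for $P$. Lemma~\ref{lem:FK} now yields
\[
\frac1t\,\bE\ln\frac{|\bar z_t|}{|\bar z_0|}=\bE\psi(X_\tau,v_\tau)+o(1)\to\lambda_1(\theta).
\]
However, $\bE\ln|\bar z_t|\le C\ln t$ by (\ref{mom}), and $\bE\ln|\bar z_0|>-\infty$ because $\bar z_0$ has a bounded density. Hence $\lambda_1(\theta)\le0$.
\end{proof}

\section{The moment Lyapunov function near a threshold}
\label{sec:moment}

Theorem~\ref{th:threshold} gives no value for $\Zex$ when the exponent is positive. To find one, we need the operators (\ref{T}) with $s\ne0$.

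\begin{definition}\label{def:simple}
A parameter $\theta_0\in(0,\bar\theta)$ is a simple threshold if $\lambda_1(\theta_0)=0$ and, when $n\ge2$, also $\lambda_2(\theta_0)<0$ and the only invariant subspaces are $\{0\}$ and $\mR^n$.
\end{definition}

The condition on $\lambda_2$ is automatic if $a$ contracts areas, that is, if $\sup_x\|\wedge^2Da(x)\|<1$. In Sections~\ref{sec:moment}--\ref{sec:main} we fix a simple threshold and write $\pi_0:=(\theta_0,0)$, $\gamma_0:=\gamma_{\theta_0}$, $h:=h_{\theta_0}$ and $\Lambda_0:=\Lambda(\theta_0)$. For $0<\alpha\le1$, let $\cB$ be the space of continuous functions on $\mR^n\times\mP$ with finite norm
\[
\|u\|:=\sup e^{-V}|u|+[u],\qquad
[u]:=\sup_{x,\,v\ne v'}e^{-V(x)}\frac{|u(x,v)-u(x,v')|}{d(v,v')^\alpha}.
\]

\begin{lemma}\label{lem:spec}
There are $\alpha\in(0,1]$ and a convex neighborhood $\cN$ of $\pi_0$, consisting of regular pairs, on which $\Lambda(\pi)$ and the eigenfunctions $u_\pi\in\cB$ are analytic, with $u_{\pi_0}=h$. On $\cN$, for every $x$ and $v$,
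\begin{equation}\label{MLF}
\Lambda(\theta,s)=\lim_{t\to\infty}\frac1t\ln\bE\Big(e^{\theta\sum_{k<t}g(X_k)}|M_tv|^s\ \Big|\ X_0=x\Big),
\end{equation}
where the noise is nominal. Moreover, $\nabla\Lambda(\theta,0)=(\gamma_\theta,\lambda_1(\theta))$, and the Hessian of $\Lambda$ is positive definite on $\cN$.
\end{lemma}

\begin{proof}
\emph{Spectral gap.} Put $T:=e^{-\Lambda_0}T_{\pi_0}$. On the invariant subspace $\cB_0$, the number $1$ is a simple dominant eigenvalue of $T$. The seminorm $[\cdot]$ is equivalent to the norm of $\cB/\cB_0$. To obtain the same spectral property on $\cB$, it therefore suffices to show that a power of $T$ strictly contracts this seminorm. For $n=1$ there is nothing to prove, so let $n\ge2$.

Write $\bE_y$ for expectation over the worst-case chain started at $y$, and put $\omega:=e^V/h$. Then $T^Nu(y,v)=h(y)\,\bE_y(u(X_N,M_N\cdot v)/h(X_N))$. Also,
\[
d(M_N\cdot v,M_N\cdot v')\le e^{\zeta_N}d(v,v'),\qquad
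\zeta_N:=\ln\frac{\|\wedge^2M_N\|}{|M_Nv|\,|M_Nv'|}\le CN.
\]
Applying $T$ once more and using (\ref{ker}), we obtain
\begin{equation}\label{LY}
[T^{N+1}u]\le C[u]\int e^{-c|y|^2}r_N(y)\,\rd y,\qquad
r_N(y):=\sup_{v,v'}\frac{\bE_y(\omega(X_N)e^{\alpha\zeta_N})}{\omega(y)},
\end{equation}
with constants independent of $N$ and $\alpha$.

Fix $y$ and any sequence of lines $v^{(N)}$. The distributions of the chain started at $(y,v^{(N)})$, averaged over $N$ steps, are tight, and their limit points are invariant. Lemma~\ref{lem:FK} applies with $L=\{0\}$ and gives $N^{-1}\bE_y\ln|M_Nv^{(N)}|\to\lambda_1$. Hence the nonnegative variables $N^{-1}\ln(\|M_N\|/|M_Nv|)$ tend to zero in mean, uniformly in $v$. It follows that $\zeta_N/N\to\lambda_2-\lambda_1=\lambda_2$ in probability, uniformly in $v,v'$.

The spectral gap on $\cB_0$ gives $\bE_y\omega(X_N)\le C\omega(y)$. It also gives $\bE_yf(X_N)\to\int f\,\rd\Phi_{\theta_0}$ for continuous $f$ with $|f|\le\omega$. Taking $f=\max(\omega-b,0)$ with large $b$ shows that the variables $\omega(X_N)$ are uniformly integrable.

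Now set $\alpha:=\beta/N$ with $\beta$ fixed. The functions $r_N$ are bounded uniformly in $N$, and $\limsup_Nr_N(y)\le Ce^{\beta\lambda_2}$ with $C$ independent of $y$ and $\beta$. Choose $\beta$ large and then $N$ large. By Fatou's lemma, (\ref{LY}) becomes a strict contraction.

\emph{Perturbation.} By (\ref{ker}), $T_{\pi_0}$ maps $\cB$ boundedly into $e^{-c|x|^2}\cB$. The function $g$ grows at most quadratically, and $\psi$ is bounded and uniformly Lipschitz in $v$. Hence $T_\pi=e^{(\theta-\theta_0)g+s\psi}T_{\pi_0}$ is analytic near $\pi_0$, and so are its dominant eigenvalue $e^{\Lambda(\pi)}$ and the corresponding projection.

For real $\pi$, the eigenfunction $u_\pi:=\lim_Ne^{-N\Lambda(\pi)}T_\pi^Nh$ is nonnegative. Being close to $h$, it is positive for $|x|\le1$, and hence everywhere by the eigenvalue equation. The projection of the constant function $1$ is a positive multiple of $u_\pi$ for $\pi$ near $\pi_0$. This proves (\ref{MLF}), in which the expectation equals $T_\pi^t1$. The gradient formula follows from (\ref{grad}) and Lemma~\ref{lem:FK}.

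\emph{Hessian.} By (\ref{breg}), the Hessian at $\pi_0$ is positive semidefinite. Suppose its quadratic form vanishes in a direction $(c_1,c_2)$. Let $F$ be the derivative of $\ln u_\pi$ in this direction at $\pi_0$, and let $m$ be invariant for the $\pi_0$-chain. By (\ref{breg}), Pinsker's inequality and Fatou's lemma, the derivative of the density in (\ref{kappa}) vanishes $(m\times R)$-almost everywhere. By continuity,
\begin{equation}\label{cob}
c_1(g(x)-\gamma_0)+c_2\psi(x,v)=F(x,v)-F(y,Da(x)\cdot v)
\end{equation}
for all $y$ and all $(x,v)$ in the support of $m$.

Let $\Xi$ be the set of lines $Da(x)\cdot v$ arising from this support. For $v\in\Xi$, the function $F(\cdot,v)$ is constant by (\ref{cob}). Positivity of the transition density shows that $\mR^n\times\Xi$ lies in the support, so $\Xi$ is preserved by every $Da(x)$. On $\mR^n\times\Xi$, the right-hand side of (\ref{cob}) is therefore $F(0,v)-F(0,Da(x)\cdot v)$, which is bounded. As $g$ is unbounded, $c_1=0$.

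Iterating (\ref{cob}) with a fixed $x$ now shows that $c_2\ln|Da(x)^Nv|$ is bounded in $N$. Choosing $x$ with $\|Da(x)\|_*\le q$ gives $c_2=0$. Thus the Hessian is positive definite at $\pi_0$, and on $\cN$ after shrinking it.
\end{proof}

\section{A storage function for two copies of the system}
\label{sec:two}

Two copies driven by the same noise never meet, because $a$ is injective. On functions of pairs $x\ne y$, define
\[
S_\theta U(x,y):=e^{\theta(g(x)+g(y))/2}\int U(a(x)+w,\,a(y)+w)\,R(\rd w).
\]
The Cauchy--Schwarz inequality bounds the growth rate of $S_\theta^t1$ by $\Lambda(\theta,0)$. This gives only $\Zex\ge Z$. The next lemma replaces $\Lambda(\theta,0)$ by $\Lambda(\theta,s)$ for small negative $s$, with no error term.

\begin{lemma}\label{lem:two}
The neighborhood $\cN$ can be chosen so that the following holds. For every $\pi=(\theta,s)\in\cN$ with $s\le0$, there is a measurable function $U$ such that
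\begin{equation}\label{super}
S_\theta U\le e^{\Lambda(\pi)}U,\qquad \inf U>0,\qquad \iint\ln U\,\rd P_*\rd P_*<\infty.
\end{equation}
Consequently, for these $\pi$ and all $\gamma$,
\begin{equation}\label{lower}
\Zex(\gamma)\ge\theta\gamma-\Lambda(\theta,s).
\end{equation}
\end{lemma}

\begin{proof}
Put $z:=y-x$, let $\hat z$ be the line it spans, and set
\[
\rho:=\min(|z|,1),\qquad \Omega:=e^{(V(x)+V(y))/2},\qquad \eta:=e^{-c(|x|^2+|y|^2)},
\]
where $c$ is fixed and sufficiently small. For $u\in\cB$, define $I_su(x,y):=|z|^su(x,\hat z)$ if $|z|\le1$, and $I_su(x,y):=0$ otherwise.

Fix $\nu\in(0,\alpha/3]$ such that $(\theta_0,\nu)$ lies in the neighborhood of Lemma~\ref{lem:spec}, and put $u_+:=u_{(\theta_0,\nu)}$. Since $\partial_s\Lambda(\pi_0)=0$ and the Hessian is positive definite,
\[
\mu:=e^{\Lambda(\theta_0,\nu)}-e^{\Lambda_0}>0.
\]

\emph{Step 1: estimates.} Uniformly for $\theta$ near $\theta_0$ and $|s|\le1$, we claim that
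\begin{align}
S_\theta(\rho^\nu\Omega)&\le C\rho^\nu\eta\Omega,\label{e1}\\
|S_\theta I_su-I_sT_{(\theta,s)}u|&\le C\|u\|\rho^{s+\alpha}\eta\Omega.\label{e2}
\end{align}
Let $K\ge1$ be a bi-Lipschitz constant of $a$. The next separation $z':=a(y)-a(x)$ does not depend on $w$, and $K^{-1}\le|z'|/|z|\le K$. So (\ref{e1}) follows from (\ref{ker}) and the Cauchy--Schwarz inequality.

Both terms in (\ref{e2}) vanish when $|z|>K$. For $|z|\le K$, we have $|g(y)-g(x)|+|V(y)-V(x)|\le C|z|(1+|x|)$, and the Gaussian factor in (\ref{ker}) absorbs factors $e^{C|x|}$. Each term is thus at most $C\|u\||z|^s\eta\Omega$ in absolute value. This proves (\ref{e2}) for $|z|\ge1/K$. For $|z|<1/K$, the two terms are
\[
e^{\theta(g(x)+g(y))/2}|z'|^s\int u(a(x)+w,\hat z')\,R(\rd w),\qquad
e^{\theta g(x)}|Da(x)z|^s\int u(a(x)+w,Da(x)\cdot\hat z)\,R(\rd w).
\]
Since $|z'-Da(x)z|\le C|z|^2$, the two lengths have ratio $1+O(|z|)$ and the two lines are at distance $O(|z|)$. The H\"older bound on $u$ and (\ref{ker}) complete the proof of (\ref{e2}).

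Next, put $U_1:=\sqrt{h(x)h(y)}$. Differentiating the eigenvalue equation and using (\ref{ker}) gives $|\nabla h(x)|\le Ce^{V(x)-c'|x|^2}$ for some $c'>0$. Together with Lemma~\ref{lem:tilt}(a), this shows that for $|z|\le1$,
\begin{equation}\label{e3}
|U_1-h(x)|\le|h(y)-h(x)|\le C\rho\eta\Omega,\qquad u_+(x,\hat z)\le C\eta\Omega.
\end{equation}

\emph{Step 2: a strict inequality at the threshold.} Write $\Delta:=S_{\theta_0}-e^{\Lambda_0}$. By (\ref{kappa}),
\begin{equation}\label{hell}
\Delta U_1=-e^{\Lambda_0}U_1\Big(1-\int\sqrt{\rd\kappa_x\,\rd\kappa_y}\Big).
\end{equation}
By Lemma~\ref{lem:worst}, this function is continuous and strictly negative off the diagonal. It expresses the fact that one noise cannot be the worst case for two different states.

To obtain a margin near the diagonal and at infinity, put $U_2:=\eps\rho^\nu\Omega-I_\nu u_+$ with $0<\eps\le1$. By (\ref{e1}) and (\ref{e2}),
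\[
\Delta U_2\le\big(-\eps e^{\Lambda_0}+C\eps\eta+C\rho^\alpha\eta\big)\rho^\nu\Omega-\mu I_\nu u_+,
\]
with $C$ independent of $\eps$. Outside a bounded set which does not depend on $\eps$, we have $C\eta\le e^{\Lambda_0}/2$. On the part of that set where $|z|\le1$, the ratio $I_\nu u_+/(\rho^\nu\Omega)$ has a positive lower bound, so the last term absorbs $C\eps\eta\rho^\nu\Omega$ if $\eps$ is small. Where $|z|>1$, we have $\rho=1$. Fixing such an $\eps$, we obtain everywhere
\[
\Delta U_2\le\big(-\eps e^{\Lambda_0}/2+2C\rho^\alpha\eta\big)\rho^\nu\Omega.
\]
The set where $2C\rho^\alpha\eta\ge\eps e^{\Lambda_0}/4$ is compact and does not meet the diagonal. On it, (\ref{hell}) is bounded above by a negative constant. Also, by (\ref{e3}), $U_2$ is negative only on a bounded set, and it is bounded there. Hence, for sufficiently small $\delta>0$, the function $U_0:=U_1+\delta U_2$ satisfies
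\begin{equation}\label{strict}
\Delta U_0\le-\tfrac14\delta\eps e^{\Lambda_0}\rho^\nu\Omega,\qquad U_0\ge\tfrac12\inf h>0.
\end{equation}

\emph{Step 3: perturbation.} Put $U_3:=U_0-I_0h$. By (\ref{e3}), $|U_3|\le C\rho^\nu\Omega$, and $U_3\ge0$ outside a bounded set. Define
\[
U:=U_3+I_su_\pi,
\]
which equals $U_0$ at $\pi=\pi_0$. We claim that
\begin{equation}\label{conv}
\sup_{x\ne y}\frac{|(S_\theta-e^{\Lambda(\pi)})U-\Delta U_0|}{\rho^\nu\Omega}\to0\qquad\text{as }\pi\to\pi_0.
\end{equation}
The contribution of $U_3$ tends to zero by (\ref{e1}), since $\eta\,|e^{(\theta-\theta_0)(g(x)+g(y))/2}-1|\to0$ uniformly. The remaining contribution is $G_\pi-G_{\pi_0}$, where
\[
G_\pi:=S_\theta I_su_\pi-I_sT_\pi u_\pi.
\]
For $|s|\le\alpha/3$, estimate (\ref{e2}) gives $|G_\pi|/(\rho^\nu\Omega)\le C\rho^{\alpha/3}$. This is uniformly small on $\{\rho\le r\}$ when $r$ is small. On $\{\rho\ge r\}$, with $r$ fixed, each of the two terms of $G_\pi/\Omega$ converges uniformly to its value at $\pi_0$. Indeed, $u_\pi\to h$ in $\cB$, the factors $|z|^s$ and $|z'|^s$ tend to one uniformly where they occur, and (\ref{ker}) controls the dependence on $\theta$. This proves (\ref{conv}). Combined with (\ref{strict}), it gives the first inequality in (\ref{super}) for $\pi$ near $\pi_0$.

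Now let $s\le0$. If $|z|>1$, then $U=U_0$. If $|z|\le1$, then $U\ge U_3+u_\pi(x,\hat z)$. Outside the bounded set where $U_3$ may be negative, this is at least $\inf u_\pi$, which is positive by Lemma~\ref{lem:tilt}(a). On that set it equals $U_0+u_\pi-h$, which exceeds $\frac14\inf h$ for $\pi$ near $\pi_0$. Thus $\inf U>0$. Finally, $U\le C\rho^s\Omega$, and $P_*$ has a bounded density and finite second moment. This completes the proof of (\ref{super}).

\emph{Step 4: the lower bound.} Iterating (\ref{super}) gives $S_\theta^t1\le e^{t\Lambda(\pi)}U/\inf U$. Let $Q$ be the law of an exogenous noise, so that $E_{0,t}=\bD(Q\|R^t)$. Let $X^x$ and $X^y$ be the trajectories which it generates from $x$ and $y$. Then
\[
\frac\theta2\sum_{k<t}\bE_Q\big(g(X_k^x)+g(X_k^y)\big)\le E_{0,t}+\ln S_\theta^t1(x,y)
\le E_{0,t}+t\Lambda(\pi)+\ln\frac{U(x,y)}{\inf U}.
\]
Integrate over $P_*\times P_*$. Because $Q$ does not depend on the initial state, the result is
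\[
\theta\sum_{k<t}\bE g(X_k)\le E_{0,t}+t\Lambda(\pi)+C,
\]
and (\ref{lower}) follows.
\end{proof}

\section{Computing the exogenous index near a threshold}
\label{sec:main}

\begin{theorem}\label{th:main}
Suppose (A1)--(A4) hold and $\theta_0$ is a simple threshold in the sense of Definition~\ref{def:simple}. Let $\Lambda$ be the function (\ref{MLF}), and let $\cN$ be the neighborhood from Lemma~\ref{lem:two}. Then, for all $\gamma$ in an open interval containing $\gamma_0$,
\begin{equation}\label{main}
\Zex(\gamma)=\max\{\theta\gamma-\Lambda(\theta,s):\ (\theta,s)\in\cN,\ s\le0\}.
\end{equation}
This is also the least supply rate $J$ among the stationary ergodic solutions in Lemma~\ref{lem:imitate}, whose noise may depend on the state, with mean loss at least $\gamma$ and nonpositive top exponent. Furthermore, as $\theta\to\theta_0$,
\begin{equation}\label{gap}
\Zex(\gamma_\theta)-Z(\gamma_\theta)=\frac{\max(\lambda_1(\theta),0)^2}{2\sigma^2}\,\big(1+O(|\theta-\theta_0|)\big),\qquad
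\sigma^2:=\Big(\Lambda_{ss}-\frac{\Lambda_{\theta s}^2}{\Lambda_{\theta\theta}}\Big)(\pi_0)>0.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:spec}, $\nabla\Lambda$ maps $\cN$ diffeomorphically onto a neighborhood of $(\gamma_0,0)$. On a rectangle about this point, define the Legendre transform
\[
\Lambda^*(\gamma,\ell):=\theta\gamma+s\ell-\Lambda(\theta,s),\qquad\text{where }\nabla\Lambda(\theta,s)=(\gamma,\ell).
\]
It is analytic and strictly convex, with $\partial_\ell\Lambda^*=s$ and $\partial_\ell^2\Lambda^*(\gamma_0,0)=\sigma^{-2}$. Let $\gamma=\gamma_\theta$ with $\theta$ near $\theta_0$. At $\ell=\lambda_1(\theta)$, we have $\partial_\ell\Lambda^*=0$ and $\Lambda^*=Z(\gamma)$.

If $\lambda_1(\theta)\le0$, then Theorem~\ref{th:threshold} and (\ref{lower}) show that (\ref{main}) holds, with the maximum at $(\theta,0)$. The least supply rate is attained by the worst-case chain.

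Suppose $\lambda_1(\theta)>0$, and let $\pi'=(\theta',s')$ solve $\nabla\Lambda(\pi')=(\gamma,0)$. Strict convexity gives $s'=\partial_\ell\Lambda^*(\gamma,0)<0$. Hence (\ref{lower}) yields $\Zex(\gamma)\ge\Lambda^*(\gamma,0)$.

For the reverse inequality, take a stationary ergodic $\pi'$-chain. By (\ref{grad}), its mean loss is $\gamma$ and $\int\psi\,\rd m=0$. By (\ref{rate}), its supply over $[0,t)$, conditioned on $(X_0,v_0)$, is $t\Lambda^*(\gamma,0)$. Conditioning on $X_0$ alone cannot increase it.

It remains to check that the top exponent of this chain is zero. Birkhoff's theorem gives $t^{-1}\ln|M_tv_0|\to0$. By Oseledets' theorem, zero is therefore one of its Lyapunov exponents $\lambda_i'$. This suffices when $n=1$. When $n\ge2$, we have $\lambda_1(\theta_0)+\lambda_2(\theta_0)<0$, so $\bE\ln\|\wedge^2M_N\|<0$ for some $N$ along the stationary worst-case chain at $\theta_0$. By Lemma~\ref{lem:tilt}(c) and the uniqueness of $\Phi_{\theta_0}$, this inequality persists for $\pi'$ near $\pi_0$. Subadditivity gives $\lambda_1'+\lambda_2'<0$. Thus $\lambda_2'<0$, and the zero exponent must be $\lambda_1'$.

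Lemma~\ref{lem:imitate} now gives $\Zex(\gamma)=\Lambda^*(\gamma,0)$. In view of (\ref{lower}), this proves (\ref{main}), with the maximum at $\pi'$. The same lemma shows that no solution satisfying its hypotheses, with mean loss at least $\gamma$, has a smaller supply rate. Finally, (\ref{gap}) follows from Taylor's formula for $\Lambda^*(\gamma,\cdot)$ about its minimizer $\lambda_1(\theta)=O(|\theta-\theta_0|)$.
\end{proof}

\paragraph{Remark.} Setting $s=0$ in (\ref{main}) gives the index $Z$ of \cite{VP}, which is analytic at $\gamma_0$. If $\lambda_1$ crosses zero with nonzero slope, then $\Zex$ is continuously differentiable there, but its second derivative has a jump of size $\sigma^{-2}(\rd\lambda_1/\rd\gamma)^2$. Also, the lower bound used only two initial states. Near a simple threshold, a noise player who knows that the initial state is one of two given, equally likely points therefore needs the same supply rate as one who knows only $P_*$. $\blacktriangle$

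\section{The exogenous index of one-dimensional systems}
\label{sec:scalar}

For $n=1$ there is only one line, and $\psi=\ln|a'|$. Jentzsch's theorem applies to $T_\pi$ for every real $s$, as in Section~\ref{sec:tilt}. Thus all pairs with $\theta<\bar\theta$ are regular, and $\Lambda$ is analytic. Here $e^{\Lambda(\theta,s)}$ is the leading eigenvalue of the kernel $e^{\theta g(x)}|a'(x)|^s\varphi(y-a(x))$.

\begin{theorem}\label{th:scalar}
Suppose (A1)--(A4) hold, $n=1$ and $g(x)=o(x^2)$. Then, for every $\gamma$,
\[
\Zex(\gamma)=\max_{\theta\ge0,\ s\le0}\big(\theta\gamma-\Lambda(\theta,s)\big).
\]
\end{theorem}

\begin{proof}
Consider exogenous noises with $E_{0,t}=O(t)$. Given the noise, $X_t$ is the image of $X_0$ under a diffeomorphism. The change of variables formula for differential entropy and (\ref{mom}) give
\[
\sum_{k<t}\bE\psi(X_k)=\cH(X_t\mid W_{0:t-1})-\cH(X_0)\le\tfrac12\ln\bE X_t^2+C\le C'\ln t
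\]
for large $t$. Substituting this into (\ref{bal}) and using Lemma~\ref{lem:tilt}(a), we obtain $\Zex(\gamma)\ge\theta\gamma-\Lambda(\theta,s)$ for $\theta>0$ and $s\le0$. The case $\theta=0$ follows by continuity.

By (A2) and (A3), there is a bounded interval on which $|a'|\le q$ and $g\ge\gamma+1$. Apply (\ref{bal}) with $t=1$ to independent states $X_0,X_1$, uniform on this interval. For $\theta\ge0$ and $s\le0$, it gives
\[
\theta\gamma-\Lambda(\theta,s)\le C-\theta-|s\ln q|.
\]
The maximum is therefore attained at some $\pi=(\theta,s)$. At this point,
\[
\partial_\theta\Lambda\ge\gamma,\qquad \partial_s\Lambda\le0,\qquad \theta(\partial_\theta\Lambda-\gamma)=s\,\partial_s\Lambda=0.
\]
By (\ref{grad}) and (\ref{rate}), the stationary $\pi$-chain has mean loss at least $\gamma$, a nonpositive exponent, and supply rate $\theta\gamma-\Lambda(\pi)$. Lemma~\ref{lem:imitate} completes the proof.
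\end{proof}

\section{Illustrative example: a planar system with saturation}
\label{sec:example}

We conclude with a system whose nominal exponent is negative but whose two indices differ. Let
\[
a(x):=\begin{bmatrix}x_1/2+x_2/4+\tanh(x_1-b)\\ x_1\end{bmatrix},\qquad
Da(x)=\begin{bmatrix}f(x_1)&1/4\\1&0\end{bmatrix},\qquad
f(x_1):=\frac12+\frac1{\cosh^2(x_1-b)}.
\]
Take the loss
\[
g(x):=\ln(2f(x_1))+\eps\sqrt{1+|x|^2},
\]
which penalizes large states and visits to the strip near $x_1=b$. The linear part of $a$ has eigenvalues $(1\pm\sqrt5)/4$. Hence (A1)--(A4) hold, with $\bar\theta=\infty$.

Differences of the matrices $Da(x)$ are multiples of ${\rm diag}(1,0)$. An invariant line would thus be a coordinate axis, and neither axis is invariant. Also, $|\det Da|=1/4$. Every positive zero of $\lambda_1(\theta)$ is therefore a simple threshold. By Lemmas~\ref{lem:tilt}(c) and~\ref{lem:FK}, $\lambda_1$ is continuous on $[0,\infty)$.

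Choose $|\cdot|_*$ so that the linear part is a contraction. The second moment of $P_*$ is bounded uniformly in $b$. For large $b$, it follows that
\[
\lambda_1(0)\le\int\ln\|Da\|_*\,\rd P_*<0.
\]
Fix such a $b$. Since $Da$ has nonnegative entries, $\lambda_1(\theta)\ge\int\ln f\,\rd\Phi_\theta$. We have $g\ge1$ on a small disk about $(b,0)$, so (\ref{bal}), applied to independent uniform states on this disk, gives $\Lambda(\theta)\ge\theta-C$. On the other hand, $\int|x|^2\rd\Phi_\theta\le C(1+Z(\gamma_\theta))$. For $\theta=1/\eps$, equation (\ref{ZZ}) therefore gives
\[
\Lambda(\theta)\le\theta(\ln2+\lambda_1(\theta))+C\sqrt{1+Z(\gamma_\theta)}-Z(\gamma_\theta)
\le\theta(\ln2+\lambda_1(\theta))+C.
\]
The constants do not depend on $\eps$. Thus $\lambda_1(1/\eps)\ge1-\ln2-C\eps>0$ for small $\eps$.

For this system, exogenous noise attains the index $Z$ at all levels slightly above the nominal one, but not at the level $\gamma_{1/\eps}$. The largest zero of $\lambda_1$ in $(0,1/\eps)$ is a simple threshold. Immediately above it, the exogenous index is strictly larger than $Z$ and is given by (\ref{main}).

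\end{document}
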